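# Constrained Regression up to the Interpolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression with $n$ observations, $p$ covariates and $q$ known affine constraints, which leave $d=p-q$ free parameters. The design is a linear image of independent sub-Gaussian variables, which may be discrete. For Gaussian errors, we show that the minimax risk over a ball in the constraint space is asymptotically given by the Gaussian-design formula whenever $n\ge d+2$. This holds uniformly in $p$, the constraints and the covariance, for radii between a polynomial and an exponential in $n$. The condition $n\ge d+2$ cannot be weakened. For discrete designs the unrestricted minimax risk is infinite once $d\ge2$. For i.i.d. finitely supported entries and $\limsup d/n<1$, we find the exact exponential radius at which the formula first fails. The proofs extend the Rudelson–Vershynin bound and the Tao–Vu limit law for the smallest singular value to the restriction of a random matrix to an arbitrary subspace.

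**Keywords:** Constrained least squares; Discrete design; Minimax lower bound; Smallest singular value; Universality.

## 1 Introduction

### 1.1 Motivation

Sankaranarayanan, Hrytsenko, Rotter, Sofer and Mukherjee (2025), henceforth SHRSM, quantify what known affine constraints contribute to a regression. When $p/n$ has a limit below one, they derive a limiting risk for constrained least squares (CLS) and a normal limit for its coordinates. We ask how far these results can be extended.

For a Gaussian design, the answer follows from Wishart identities that involve only $n$ and $d$. The motivating covariates, however, are genotypes, and discreteness raises two difficulties. Restricting the design to the null space of the constraints destroys the independence of its columns. The restricted design is also singular with positive probability, while the risk is the expectation of an inverse. SHRSM control this expectation by a Wishart computation, which does not apply to genotypes.

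For designs built from independent sub-Gaussian entries, we obtain four results:

1. With Gaussian errors, the Wishart formula is the asymptotic minimax risk for every $n\ge d+2$ and every $p$, over balls in an exponentially wide range of radii (Theorem 1).
2. The formula fails at $n=d+1$, and for discrete designs it can fail beyond an explicit exponential radius (Proposition 1).
3. For all $n\ge d$, standardized CLS contrasts are asymptotically Student with $n-d+1$ degrees of freedom (Proposition 2).
4. The smallest singular value on any fixed subspace obeys the optimal tail bound and, for fixed $n-d$, the Gaussian limit law (Theorem 2 and Corollary 2).

### 1.2 Literature

Mourtada (2022) expresses the minimax risk of least squares as an expected inverse trace. He bounds it under a small-ball condition that excludes discrete designs.

For sub-Gaussian matrices with i.i.d. entries, Rudelson and Vershynin (2009) prove the optimal lower tail of the smallest singular value, and Tao and Vu (2010) prove universality of its limit law. These are the unconstrained cases of our singular value results. Later extensions, such as Livshyts, Tikhomirov and Vershynin (2021) and Polavarapu and Fernandez (2026), weaken the distributional assumptions but retain independent entries.

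For an arbitrary subspace, the sharp results we know of stay away from $n=d$. Chenakkod et al. (2024) treat $n\ge(1+\theta)d$ for fixed $\theta>0$. The universality theorems of Oymak and Tropp (2018) and Brailovskaya and van Handel (2024) have additive errors far above $n^{-1/2}$, which is the size of the smallest singular value at the threshold. The closest result on the risk is the inversion-bias theorem of Dereziński et al. (2021), which identifies a truncated mean of the inverse Gram matrix for $n\ge Cd$. Our Corollary 1 reaches $n\ge d+2$, though without a rate.

Several ideas are borrowed. Compressible vectors, least common denominators and decoupling of the operator norm come from Rudelson and Vershynin (2009). Our denominator resembles that of Livshyts, Tikhomirov and Vershynin (2021). Reduction to a small matrix by sampling is due to Tao and Vu (2010), and the volume sampling formula to Avron and Boutsidis (2013). Rudelson and Vershynin (2015) use the Brascamp–Lieb inequality for projections of independent variables. Lemmas 2 and 3 are related to Dereziński et al. (2020) and Cacciapuoti, Maltsev and Schlein (2013), respectively. What we add is a reduction that uses only the independence of rows, and a count of structured vectors in a subspace that does not depend on $p$.

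### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $P_H$ for the orthogonal projection onto a subspace $H$. For a matrix $B$, the minimum and maximum of $\|Bv\|$ over unit vectors $v\in H$ are $s_{\min}(B,H)$ and $\|B\|_H$. The submatrix with rows in $J$ is $B_J$. Unless stated otherwise, the positive constants $C,c$ depend only on $K$ in Assumption 2 and may change between lines.

### 1.4 Organization

Sections 2 and 3 give the model and the estimators. Section 4 states the results, and Section 5 discusses their limits. All proofs are in Appendix A.

## 2 Setup

We observe $(X,y)$ with
$$y=X\beta^*+\boldsymbol\epsilon,\qquad A\beta^*=\mathbf c,\qquad X=Z\Sigma^{1/2}.$$
Here $Z$ is $n\times p$, $\Sigma$ is positive definite, and $A$ is a deterministic $q\times p$ matrix of rank $q$. The errors are independent of $X$ and i.i.d. from a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$. Put
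$$d=p-q,\qquad k=n-d+1,\qquad V=\Sigma^{1/2}\ker A,$$
$$\Omega=\Sigma^{-1/2}P_V\Sigma^{-1/2}=\Sigma^{-1}-\Sigma^{-1}A^T(A\Sigma^{-1}A^T)^{-1}A\Sigma^{-1}.$$
Fix a known $\beta_0$ with $A\beta_0=\mathbf c$. The minimax risk at radius $R$ is
$$\mathfrak M(R)=\inf_{\hat\beta}\sup\left\{\mathbb E\|\hat\beta-\beta^*\|^2:\ A\beta^*=\mathbf c,\ \|\Sigma^{1/2}(\beta^*-\beta_0)\|\le\sigma R\right\}.$$

## 3 Methods

The CLS estimator $\tilde\beta$ minimizes $\|y-X\beta\|$ subject to $A\beta=\mathbf c$. It requires neither $p<n$ nor knowledge of $\Sigma$. Regard $S=P_VZ^TZP_V$ as an operator on $V$. When $S$ is invertible, the minimizer is unique and
$$\tilde\beta-\beta^*=\Sigma^{-1/2}S^{-1}P_VZ^T\boldsymbol\epsilon .\tag{1}$$
To control expected loss, we guard against nearly singular designs. Let
$$\mathcal E=\{s_{\min}(Z,V)\ge e^{-an}\},$$
where $a$ is one quarter of the constant $c$ in Theorem 2. The *guarded* estimator equals $\tilde\beta$ on $\mathcal E$ and $\beta_0$ otherwise. It uses $\Sigma$ only through this event.

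## 4 Properties of Estimators

**Assumption 1** (Dimensions). $n\to\infty$ and $1\le d\le n$. Otherwise $p,q,A,\Sigma$ depend arbitrarily on $n$.

**Assumption 2** (Random Design). The rows of $Z$ are i.i.d. Its entries are independent, with mean zero, variance one and $\mathbb E\exp(Z_{ij}^2/K^2)\le2$ for a fixed $K$.

**Assumption 3** (Gaussian Error). $\boldsymbol\epsilon\sim\mathcal N(0,\sigma^2I_n)$.

**Remark:** Assumption 2 allows standardized genotypes whose allele frequencies vary across columns and stay away from $0$ and $1$. It is stronger than the $8+c$ moment condition of SHRSM. We impose nothing on $p/n$ or on the spectrum of $\Sigma$.

### 4.1 Risk and Inference

**Theorem 1.** *Under Assumptions 1–3, suppose that $n\ge d+2$, that $Rk/\sqrt{nd}\to\infty$, and that $R\le e^{an/2}$. Then*
$$\mathfrak M(R)=(1+o(1))\,\frac{\sigma^2\,\mathrm{Tr}\,\Omega}{n-d-1},\tag{2}$$
*and the guarded estimator attains this risk.*

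In the proportional regime, (2) is the formula in Corollary 1 of SHRSM, and the lower condition on $R$ is just $R\to\infty$. The next result shows where the formula stops.

**Proposition 1.** *Let Assumptions 1–3 hold.*

*(a) If $n\in\{d,d+1\}$ and $R/n\to\infty$, then $\mathfrak M(R)/(\sigma^2\mathrm{Tr}\,\Omega)\to\infty$.*

*In (b) and (c), let the entries of $Z$ be i.i.d. from a fixed law with finite support, and set $\kappa=\max\{\mathbb P(Z_{11}=0),\mathbb P(Z_{11}=Z_{21})\}$.*

*(b) If $d\ge2$, then $\mathfrak M(\infty)=\infty$ for all $n,A,\Sigma$. If $\Sigma=I_p$ and the first two columns of $A$ vanish, then $\mathfrak M(R)\ge\sigma^2R^2\kappa^n$.*

*(c) If $\limsup d/n<1$, then Theorem 1 holds with its upper condition on $R$ replaced by $R\le\kappa^{-(1/2-\eta)n}$, for any fixed $\eta>0$.*

Thus $\kappa^{-n/2}$ is, to exponential order, the largest radius at which (2) holds for all constraints in the setting of (c). For genotypes in Hardy–Weinberg equilibrium with common allele frequency $f\ne1/2$, we have $\kappa=(1-f)^4+4f^2(1-f)^2+f^4$.

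Inference needs neither a radius nor Gaussian errors.

**Proposition 2.** *Under Assumptions 1 and 2, for any deterministic vectors $x$ with $x^T\Omega x>0$,*
$$\sup_{t\in\mathbb R}\left|\mathbb P\left(\frac{\sqrt k\;x^T(\tilde\beta-\beta^*)}{\sigma\sqrt{x^T\Omega x}}\le t\right)-\mathbb P(\mathsf t_k\le t)\right|\to0,$$
*where $\mathsf t_k$ is a Student variable with $k$ degrees of freedom.*

In particular, this statistic is asymptotically standard normal if and only if $n-d\to\infty$.

### 4.2 The Restricted Design

In this subsection $V$ is any deterministic $d$-dimensional subspace of $\mathbb R^p$. If $U$ has $r$ orthonormal columns in $V$, define the symmetric $r\times r$ matrix $D(U)$ by
$$x^TD(U)x=\min\{\|Zv\|^2:\ v\in V,\ U^Tv=x\}.\tag{3}$$
When $S$ is invertible, $D(U)=(U^TS^{-1}U)^{-1}$. For Gaussian $Z$, it has the standard Wishart law $\mathcal W_r(k+r-1)$.

**Theorem 2.** *Under Assumption 2, for all $1\le d\le n$, all $V$, all unit vectors $u\in V$ and all $\varepsilon\ge0$,*
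$$\mathbb P\big(D(u)\le\varepsilon^2k\big)\le(C\varepsilon)^k+Ce^{-cn},\qquad \mathbb P\Big(s_{\min}(Z,V)\le\frac{\varepsilon k}{\sqrt n}\Big)\le(C\varepsilon)^k+Ce^{-cn}.$$

Gaussian designs show that the power $k$ is optimal. Discrete designs show that an exponential term is necessary.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $r$ fixed and $V,U$ deterministic.*

*(a) If $k$ is fixed, then $D(U)\xrightarrow{d}\mathcal W_r(k+r-1)$.*

*(b) If $k\to\infty$, then $D(U)/k\xrightarrow{\mathbb P}I_r$.*

**Corollary 1.** *Under Assumptions 1 and 2, if $n\ge d+2$, then $\big\|(n-d-1)\,\mathbb E[S^{-1}\mathbf 1_{\mathcal E}]-I_V\big\|\to0$.*

**Corollary 2.** *Under Assumptions 1 and 2 with $k$ fixed, $1/(n\,s_{\min}(Z,V)^2)$ has a limit law that depends only on $k$. For $n=d$ and $t\ge0$,*
$$\mathbb P\big(n\,s_{\min}(Z,V)^2\le t\big)\to1-e^{-t/2-\sqrt t}.$$

**Remark:** These limits hold along every sequence, so they are uniform in $p$, $V$, $U$ and the entry laws allowed by Assumption 2.

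## 5 Discussion

Under Assumption 2, and within the stated range of radii, no combination of design law and constraint matrix changes the Gaussian risk to first order. This remains true with only two residual degrees of freedom. Discreteness appears only at exponentially large signals.

We do not treat heavy-tailed designs or the Lipschitz-concentrated designs that SHRSM also allow, and we give no rates of convergence. When $d/n\to1$, we do not identify the critical exponential radius. That would require a subspace version of the sharp singularity estimates of Tikhomirov (2020) and Jain, Sah and Sawhney (2021).

## A Proof of Results

Section A.1 deduces the risk formula from Theorems 2 and 3, which are proved without it in A.2–A.5. Throughout, $z$ is a row of $Z$, and $B$ consists of $m$ independent copies of $z$. Besides classical inequalities, we use the following facts.

**(T1)** (Liaw et al., 2017.) For a set $\mathcal S$ of unit vectors, let $w(\mathcal S)=\mathbb E\sup_{v\in\mathcal S}|\langle g,v\rangle|$ with $g$ standard Gaussian. With probability at least $1-2e^{-t^2}$,
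$$\sup_{v\in\mathcal S}\big|\|Bv\|-\sqrt m\big|\le C(w(\mathcal S)+t).$$
In particular, $\|B\|_H\le\sqrt m+C(\sqrt{\dim H}+t)$ with this probability.

**(T2)** (Hanson–Wright; Rudelson and Vershynin, 2013.) For nonzero $M\succeq0$, we have $\mathrm{Var}(z^TMz)\le C\|M\|_F^2$ and $\mathbb P(z^TMz\le\frac12\mathrm{Tr}M)\le2e^{-c\,\mathrm{Tr}M/\|M\|}$.

**(T3)** (Brascamp–Lieb; Ball, 1989.) If unit vectors $u_j\in V$ and weights $\gamma_j>0$ satisfy $\sum_j\gamma_ju_ju_j^T=I_V$, then for integrable $f_j\ge0$,
$$\int_V\prod_jf_j(\langle u_j,w\rangle)^{\gamma_j}\,dw\le\prod_j\Big(\int_{\mathbb R}f_j\Big)^{\gamma_j}.$$

**(T4)** (Tropp, 2011, Theorem 2.2.) Let $Y$ be the sum of a uniform sample without replacement from a finite family of $l\times l$ positive semidefinite matrices of norm at most $b$. With $\mu=\lambda_{\min}(\mathbb EY)$ and $0<\eta<1$, we have $\mathbb P(\lambda_{\min}(Y)\le(1-\eta)\mu)\le l\,e^{-\eta^2\mu/(2b)}$.

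In limit arguments we may pass to a subsequence on which $k$ is constant or tends to infinity.

### A.1 Minimax Risk (Proof of Corollary 1 and Theorem 1)

We first compute the mean of the inverse, then bound the risk from above and from below.

*Mean of the inverse.* Here $k\ge3$. For a unit vector $u\in V$ and $t\ge1$, Theorem 2 gives
$$\mathbb P(k/D(u)\ge t)\le Ct^{-3/2}+Ce^{-4an}.$$
On $\mathcal E$ we have $k/D(u)\le ne^{2an}$, and $e^{-4an}\le Ct^{-3/2}$ for $t$ in that range. Hence the variables $k\mathbf 1_{\mathcal E}/D(u)$ are uniformly integrable. Theorem 2 also gives $\mathbb P(\mathcal E^c)\le Ce^{-2an}$. Since $\mathbb E[1/\chi_k^2]=1/(k-2)$, Theorem 3 yields
$$(k-2)\,\mathbb E[u^TS^{-1}u\,\mathbf 1_{\mathcal E}]\to1$$
for every sequence of unit vectors $u\in V$. This is Corollary 1.

*Upper bound.* Put $\theta=\Sigma^{1/2}(\beta^*-\beta_0)/\sigma\in V$ and $\Lambda=P_V\Sigma^{-1}P_V$, so that $\mathrm{Tr}\Lambda=\mathrm{Tr}\,\Omega$. Projecting an estimator onto the constraint space cannot increase its loss. The problem is therefore to estimate $\theta$, with $\|\theta\|\le R$, from $Z$ and $Z\theta+\boldsymbol\epsilon/\sigma$ under the loss $\sigma^2(\hat\theta-\theta)^T\Lambda(\hat\theta-\theta)$. By (1), the guarded estimator has risk at most
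$$\sigma^2\,\mathrm{Tr}\big(\Lambda\,\mathbb E[S^{-1}\mathbf 1_{\mathcal E}]\big)+\sigma^2R^2\,\mathbb P(\mathcal E^c)\,\mathrm{Tr}\Lambda.\tag{4}$$
As $nR^2\mathbb P(\mathcal E^c)\to0$, Corollary 1 gives the upper bound.

*Lower bound.* In an orthonormal basis of $V$, give the coordinates of $\theta$ independent priors with density $b^{-1}\cos^2(\pi t/2b)$ on $[-b,b]$, where $b=R/\sqrt d$. This prior is supported in the ball and has Fisher information $\lambda I_V$, with $\lambda=\pi^2d/R^2$. Given $Z$, the data have Fisher information $S$. The van Trees inequality (Gill and Levit, 1995) bounds the conditional error matrix of any estimator below by $(S+\lambda I)^{-1}$. Thus
$$\mathfrak M(R)\ge\sigma^2\,\mathrm{Tr}\,\Omega\,\min_{u\in V,\|u\|=1}\mathbb E\,u^T(S+\lambda I)^{-1}u.\tag{5}$$
When $S$ is invertible,
$$u^T(S+\lambda I)^{-1}u\ge\frac{1}{D(u)\,\big(1+\lambda/s_{\min}(Z,V)^2\big)}.$$
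Since $\lambda=o(k^2/n)$, Theorem 2 shows that $\lambda/s_{\min}(Z,V)^2\to0$ in probability. Theorem 3 and Fatou's lemma complete the proof. ∎

### A.2 Reduction to Fewer Rows

To prove Theorems 2 and 3, we may assume that the entries have densities. Replace $Z$ by $\sqrt{1-\eta^2}Z+\eta Z'$, with $Z'$ independent and standard Gaussian, and let $\eta\downarrow0$ at fixed $n$. The function $s_{\min}$ is continuous and $D(u)$ is upper semicontinuous, so Theorem 2 passes to the limit. That theorem makes $S$ invertible with probability tending to one, and $D(U)$ is continuous where $S$ is invertible. Theorem 3 therefore transfers by taking $\eta=\eta_n$ small enough. We assume densities through A.5, so that all ranks below are almost surely generic.

Put $l=k+r-1$. Let the columns of the $n\times l$ matrix $N$ be an orthonormal basis of the orthogonal complement of $Z(V\cap\ker U^T)$. Set $\xi=N^TZU$ and $\ell_i=(NN^T)_{ii}$.

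For $J\subset\{1,\dots,n\}$ of size $m\ge l$, define
$$H=\{v\in V:Z_{J^c}v=0\},\qquad h=\dim H=m-k+1,\qquad F=U^TP_HU.$$
Let $D_J$ be defined by (3) with the minimum restricted to $v\in H$. Let $D'$ be the matrix (3) for the smaller problem with design $Z_J$, subspace $H$ and orthonormal columns $P_HUF^{-1/2}$. The smaller problem has the same value of $k$, and $Z_J$ is independent of $H$.

**Lemma 1.** *$D(U)=\xi^T\xi$ and $D_J=\xi^T(N_J^TN_J)^{-1}\xi=F^{-1/2}D'F^{-1/2}$.*

*Proof.* We have $\{Zv:v\in V,\ U^Tv=x\}=\{y\in\mathbb R^n:N^Ty=\xi x\}$. Minimize $\|y\|^2$ over this set, and then over its elements supported on $J$. This gives the first two identities. The last holds because, for $v\in H$, the condition $U^Tv=x$ is equivalent to $(P_HUF^{-1/2})^Tv=F^{-1/2}x$. ∎

**Lemma 2.** *For a fixed unit vector $u\in V$ and an integer $\nu\ge1$,*
$$\mathbb E\|P_Hu\|^{2\nu}\le(h/d)^\nu\exp\big(C\nu h^{-1/2}+C\nu^2h^{-1}\big).$$
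*If $h\to\infty$, then $(d/h)\|P_Hu\|^2\to1$ in probability.*

*Proof.* Expose the rows outside $J$ one at a time, giving subspaces $V=H_d\supset\dots\supset H_h=H$ with $\dim H_j=j$. Passing from $H_j$ to $H_{j-1}$ multiplies $\|P_{H_j}u\|^2$ by $1-\zeta$, where
$$\zeta=\langle z,\hat u\rangle^2/\|P_{H_j}z\|^2\in[0,1]$$
and $\hat u$ is the unit vector along $P_{H_j}u$. Condition on the earlier rows. By (T2), $\mathbb E\zeta^2\le C/j^2+2e^{-cj}\le C/j^2$. Also,
$$\zeta-\langle z,\hat u\rangle^2/j=\zeta\,(1-\|P_{H_j}z\|^2/j),$$
so Cauchy–Schwarz and (T2) give $|\mathbb E\zeta-1/j|\le Cj^{-3/2}$. Therefore
$$\mathbb E(1-\zeta)^\nu\le\exp\big(-\nu/j+C\nu j^{-3/2}+C\nu^2j^{-2}\big).$$
Multiplying over $h<j\le d$ gives the moment bound. The same estimates give $\mathbb E\|P_Hu\|^2\ge(h/d)(1-O(h^{-1/2}))$. Chebyshev's inequality and the case $\nu=2$ finish the proof. ∎

We next record some ridge identities. For a subspace $V'$ of dimension $d'$ and $\lambda>0$, let $w_i=P_{V'}z_i$ and $G=(\sum_iw_iw_i^T+\lambda I)^{-1}$ on $V'$. Let $G_i$ omit row $i$, and put $b_i=(1+w_i^TG_iw_i)^{-1}$. The Sherman–Morrison formula gives
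$$\begin{gathered}G=G_i-b_iG_iw_iw_i^TG_i,\qquad Gw_i=b_iG_iw_i,\\ \sum_ib_i=n-d'+\lambda\,\mathrm{Tr}\,G,\qquad0\le\mathrm{Tr}\,G_i-\mathrm{Tr}\,G\le1/\lambda.\end{gathered}\tag{6}$$

**Lemma 3.** *If $d>r$, then $\mathbb E(n\ell_i/l)^\nu\le C_\nu$ for every $\nu\ge1$.*

*Proof.* Take $V'=V\cap\ker U^T$, so $n-d'=l$, and let $W$ have rows $w_i$. The matrix $\lambda(WW^T+\lambda I)^{-1}$ dominates $NN^T$ and has diagonal entries $b_i$. Hence $\ell_i\le b_i$.

Put $\tau=\lambda\mathrm{Tr}\,G$ and $\Xi=n^{-1}\sum_iw_i^TG_iw_i/\mathrm{Tr}\,G_i$. Given $G_i$, the $i$th summand is a convex combination of squared sub-Gaussian variables. By convexity, $\mathbb P(\Xi>x)\le2e^{-cx}$. Jensen's inequality and (6) give
$$(l+\tau)\big(\lambda+\Xi(\tau+1)\big)\ge n\lambda.$$
Let $x>8$ with $xl\le n/4$, and choose $\lambda=x^4l^2/n$. If $\Xi\le x$ and $\tau\le xl$, the left side is at most $n\lambda/2+4x^3l^2<n\lambda$, a contradiction. So $\Xi\le x$ forces $\lambda\mathrm{Tr}\,G_i\ge\tau>xl$.

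Given any $G_i$ with $\lambda\mathrm{Tr}\,G_i>xl$, (T2) yields $b_i\le2/\mathrm{Tr}\,G_i\le2x^3l/n$ except with probability $2e^{-cx}$. Thus
$$\mathbb P(\ell_i>2x^3l/n)\le4e^{-cx}.$$
This is trivially true when $xl>n/4$. Integrating proves the lemma. ∎

This proof does not use densities, provided $NN^T$ is read as the projection onto $\ker W^T$.

### A.3 Anti-concentration within a Subspace

Let $\phi_j$ be the characteristic function of the $j$th entry of $z$. Define
$$\psi_j(t)=\sqrt{1-|\phi_j(t)|^2},\qquad\psi(w)^2=\sum_j\psi_j(w_j)^2.$$
If $\bar z_j$ is the difference of two independent copies of that entry, then $\psi_j(t)^2=\frac12\mathbb E|1-e^{it\bar z_j}|^2$. Hence $\psi_j$ is even and subadditive, $\psi_j(t)\le|t|$, and $\psi$ is 1-Lipschitz. The bounded fourth moment gives $t_0=t_0(K)\in(0,1]$ such that $\psi_j(t)\ge|t|/2$ for $|t|\le t_0$. Finally, $|\mathbb Ee^{i\langle z,w\rangle}|\le e^{-\psi(w)^2/2}$.

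Put $\gamma_j=\|P_Ve_j\|^2$. Then $\gamma_j\le1$ and $\sum_j\gamma_j=d$.

**Lemma 4.** *Let $0<\mu\le1$ and $\rho>0$. Every $\mu\sqrt d$-separated subset of*
$$\{w\in V:\ \|w\|\le\rho\sqrt d,\ \psi(w)\le\mu\sqrt d\}$$
*has at most $(C(1+\rho))^d$ points, with $C$ independent of $\mu$ and $p$.*

*Proof.* For $\gamma_j>0$, apply (T3) with $u_j=P_Ve_j/\sqrt{\gamma_j}$ and
$$f_j(x)=\exp\Big(-\frac{x^2}{(1+\rho)^2}-\frac{\psi_j(\sqrt{\gamma_j}\,x)^2}{\gamma_j\mu^2}\Big).$$
By subadditivity and the lower bound near zero, the set $\{x:\psi_j(\sqrt{\gamma_j}x)\le\eta\sqrt{\gamma_j}\}$ meets any interval of length $t_0$ in a set of diameter at most $4\eta$. So the factor involving $\psi_j$ integrates to at most $4\mu$ over such an interval. Summing over intervals gives $\int f_j\le C\mu(1+\rho)$. Consequently
$$\int_V\exp\Big(-\frac{\|w\|^2}{(1+\rho)^2}-\frac{\psi(w)^2}{\mu^2}\Big)dw\le(C\mu(1+\rho))^d.$$
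The open balls of radius $\mu\sqrt d/2$ about the separated points are disjoint. Each has volume at least $(c\mu)^d$, and the integrand is at least $e^{-4d}$ on each. ∎

For $\delta\in(0,1)$, call a unit vector $v\in V$ *compressible* if its norm outside its $\lfloor\delta d\rfloor$ largest coordinates is at most $\delta$. For such $v$ and a standard Gaussian $g$ in $V$,
$$|\langle g,v\rangle|\le\delta\|g\|+\Big(\delta d\sum_jg_j^4\Big)^{1/4}.$$
Since $\mathbb E\sum_jg_j^4=3\sum_j\gamma_j^2\le3d$, the set $\mathcal C$ of compressible vectors satisfies
$$w(\mathcal C)\le3\delta^{1/4}\sqrt d.\tag{7}$$
By (T1), we can fix $\delta=\delta(K)$ so that, whenever $m\ge d/2$,
$$\mathbb P\Big(\inf_{v\in\mathcal C}\|Bv\|<\sqrt m/2\Big)\le2e^{-cm}.\tag{8}$$

Call a unit vector $v$ *$T$-smooth* if
$$\int_{-T}^Te^{-\psi(tv)^2/8}\,dt\le C_0:=\sqrt{32\pi}/\delta+2.$$
For incompressible $v$, the coordinates outside the $\lfloor\delta d\rfloor$ largest are at most $(\delta d)^{-1/2}$ in size and have norm above $\delta$. With $b=t_0\sqrt\delta$, this gives
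$$\psi(tv)\ge\delta|t|/2\qquad\text{for }|t|\le b\sqrt d.\tag{9}$$
In particular, incompressible vectors are $b\sqrt d$-smooth.

**Lemma 5.** *Let $\varepsilon\ge1/T$.*

*(a) If $v$ is $T$-smooth, then $\mathbb P(\|Bv\|\le\varepsilon\sqrt m)\le(C\varepsilon)^m$.*

*(b) If $\mathcal S$ is a set of $T$-smooth unit vectors in a fixed subspace $H$ of dimension $h\le m$, then*
$$\mathbb P\big(\|Bv\|\le\varepsilon\sqrt m\text{ for some }v\in\mathcal S\big)\le C^m\varepsilon^{m-h+1}.$$

*Proof.* Let $\Pi_1$ project onto a uniformly random set of coordinates, and let $\Pi_2=I-\Pi_1$. For $x\in[0,1]$ we have $(1+e^{-x/2})/2\le e^{-x/8}$. Averaging shows that some deterministic split, depending on $v$, satisfies
$$\int_{-T}^Te^{-\psi(t\Pi_iv)^2/2}\,dt\le2C_0\qquad(i=1,2).$$
Esseen's inequality states that $\sup_x\mathbb P(|Y-x|\le\eta)\le C\eta\int_{-1/\eta}^{1/\eta}|\mathbb Ee^{itY}|\,dt$. For $Y=\langle z,\Pi_iv\rangle$, this bound is at most $C\eta$ for all $\eta\ge\varepsilon$. Hence $\sup_x\mathbb Ee^{-(Y-x)^2/\varepsilon^2}\le C\varepsilon$. Independence of the rows and Markov's inequality give
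$$\mathbb P(\|Bv\|\le\varepsilon\sqrt m\mid B\Pi_i)\le(C\varepsilon)^m\qquad(i=1,2),$$
which proves (a).

If $\|B\|_H>t\sqrt m$, then $\|B\Pi_i\|_H>t\sqrt m/2$ for some $i$. So (T1), applied to the subspaces $\Pi_iH$, gives a constant $t_*\ge1$ with
$$\mathbb P\big(\|Bv\|\le2\varepsilon\sqrt m,\ \|B\|_H>t\sqrt m\big)\le(C\varepsilon)^me^{-ct^2m}\qquad(t\ge t_*).$$
For (b) we may assume $\varepsilon\le1$. Any subset of the unit sphere of $H$ contains an $\eta$-net of size at most $2h(1+2/\eta)^{h-1}$ (Rudelson and Vershynin, 2009, Proposition 2.1). On the event $\|B\|_H\le t_*\sqrt m$, take $\eta=\varepsilon/t_*$ and use (a). On the event $t\sqrt m<\|B\|_H\le2t\sqrt m$, with $t=2^jt_*$, take $\eta=\varepsilon/(2t)$ and use the last display. The total is at most
$$C^m\varepsilon^{m-h+1}\Big(1+\sum_{t=2^jt_*,\ j\ge0}(te^{-ct^2})^m\Big),$$
and the bracket is at most $C^m$. ∎

**Lemma 6.** *Let $1\le h\le d/2$, and let $B$ have $d-h$ rows. With probability at least $1-Ce^{-cd}$, every unit vector in $V\cap\ker B$ is $e^{c_1d/h}$-smooth, where $c_1=c_1(K)>0$.*

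*Proof.* We may assume that $d$ is large. By (8) and (T1), outside an event of probability $Ce^{-cd}$, the kernel contains no compressible vector and $\|B\|_V\le C\sqrt d$.

Let $\mu\in(0,1)$ be a small constant chosen below, and put $c_1=\mu^2/16$. For incompressible $v$, define
$$L(v)=\inf\{\rho\ge b:\ \psi(\rho\sqrt d\,v)\le\mu\sqrt d\}.$$
By (9) and this definition, $v$ is $T$-smooth for $T=\min\{L(v)\sqrt d,\ e^{\mu^2d/8}\}$. It therefore suffices to exclude from the kernel each set
$$\mathcal S_\rho=\{v\text{ incompressible}:\rho\le L(v)<2\rho\},\qquad\rho=2^jb\le e^{c_1d/h}.$$
There are at most $Cd$ such sets.

Apply Lemma 4 to the points $L(v)\sqrt d\,v$ with $v\in\mathcal S_\rho$, and then normalize. This shows that $\mathcal S_\rho$ contains a $(2\mu/\rho)$-net of size at most $(C\rho)^d$. For large $d$, its points are $(\rho/\mu)$-smooth. If $\mathcal S_\rho$ meets $\ker B$, some net point satisfies $\|Bv\|\le C(\mu/\rho)\sqrt{d-h}$. By Lemma 5(a), this has probability at most
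$$(C\rho)^d(C\mu/\rho)^{d-h}\le C^{2d}\mu^{d/2}\rho^h\le(C^2e\sqrt\mu)^d.$$
Here $C$ does not depend on $\mu$. Choose $\mu$ so that the bound is at most $e^{-d}$, and sum over $\rho$. ∎

### A.4 Lower Tails (Proof of Theorem 2)

We may assume that $n$ is large. First suppose $k\le n/10$, and use A.2 with $U=u$ and $m=2k-1$. Then $l=h=k$.

*Step 1: the range of $N$ is spread out.* For a fixed unit vector $x\in\mathbb R^n$, the entries of $Z^Tx$ are independent, standardized and sub-Gaussian. By (T2), $\|P_{V\cap u^\perp}Z^Tx\|\ge\sqrt n/2$ except with probability $2e^{-cn}$.

Consider the unit vectors that have norm at most $\delta'$ outside some set of at most $\delta'n$ coordinates. They lie within $3\delta'$ of a family of at most $\binom n{\lfloor\delta'n\rfloor}(3/\delta')^{\delta'n}$ unit vectors. Take a small constant $\delta'\le1/4$, and combine a union bound with $\|Z\|_V\le C\sqrt n$. With probability at least $1-Ce^{-cn}$, no such vector lies in the range of $N$.

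On this event, let $\mathcal I=\{i:\ell_i\le k/(\delta'n)\}$ and $n'=|\mathcal I|$. Since $\sum_i\ell_i=k$, we have $n'\ge(1-\delta')n$. Hence $N_{\mathcal I}^TN_{\mathcal I}\succeq\delta'^2I_k$.

*Step 2: many subsets detect a small $D(u)$.* Sum over $m$-element subsets $J\subset\mathcal I$. Cauchy–Binet gives
$$\sum_J\det(N_J^TN_J)=\binom{n'-k}{m-k}\det(N_{\mathcal I}^TN_{\mathcal I}),$$
$$\sum_J\mathrm{adj}(N_J^TN_J)=\binom{n'-k+1}{m-k+1}\mathrm{adj}(N_{\mathcal I}^TN_{\mathcal I}).$$
Let $\pi(J)$ be the probability proportional to $\det(N_J^TN_J)$. Dividing the two identities gives $\mathbb E_\pi(N_J^TN_J)^{-1}\preceq C(n/k)I_k$. By Lemma 1 and Markov's inequality,
$$D_J\le C(n/k)\,D(u)\tag{10}$$
with $\pi$-probability at least $1/2$.

The arithmetic–geometric mean inequality gives $\det(N_J^TN_J)\le(m/(\delta'n))^k$. We also have $\binom{n'-k}{k-1}\ge(n/2k)^{k-1}$ and $\binom nm\le(en/m)^m$. Together these imply $\pi(J)\le C^k/\binom nm$. Therefore (10) holds for at least a fraction $C^{-k}$ of all $m$-element subsets of $\{1,\dots,n\}$. By exchangeability, for any fixed $J$,
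$$\mathbb P(D(u)\le\varepsilon^2k)\le Ce^{-cn}+C^k\,\mathbb P(D_J\le C\varepsilon^2n).$$

*Step 3: the smaller problem.* We have $D_J\ge s_{\min}(Z_J,H)^2/\|P_Hu\|^2$. Condition on $Z_{J^c}$, and apply Lemma 6 and then Lemma 5(b):
$$\mathbb P(D_J\le C\varepsilon^2n)\le Ce^{-cn}+C^k\,\mathbb E\Big(\varepsilon\sqrt{n/k}\,\|P_Hu\|+e^{-c_1d/k}\Big)^k.$$
Lemma 2 with $\nu=h=k$ gives $\mathbb E\|P_Hu\|^k\le(Ck/n)^{k/2}$. Hence
$$\mathbb P(D(u)\le\varepsilon^2k)\le(C\varepsilon)^k+C^ke^{-cn}.\tag{11}$$

*Step 4: the singular value.* Let the unit vector $v$ attain $s_{\min}(Z,V)$, so that $D(u)\le s_{\min}(Z,V)^2/\langle u,v\rangle^2$. Draw $u$ uniformly from the unit sphere of $V$, independently of $Z$. Writing $u$ as a normalized Gaussian vector shows that $\mathbb P(\langle u,v\rangle^2\ge k/(3n)\mid Z)\ge c^k$. Therefore
$$\mathbb P\big(s_{\min}(Z,V)\le\varepsilon k/\sqrt n\big)\le C^k\,\mathbb P(D(u)\le3\varepsilon^2k),$$
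which also has a bound of the form (11). For a small constant $c_2\le1/10$ and $k\le c_2n$, we have $C^ke^{-cn}\le e^{-cn/2}$. This proves the theorem in that range.

*Step 5: the range $k>c_2n$.* If $d\le c_3n$ for a small constant $c_3$, then (T1) gives $s_{\min}(Z,V)\ge\sqrt n/2$ except with probability $2e^{-cn}$. Otherwise, use (8) for compressible vectors, and Lemma 5(b) with $T=b\sqrt d$ for the others. For a small constant $\varepsilon_1$,
$$\mathbb P\big(s_{\min}(Z,V)\le\varepsilon_1\sqrt n\big)\le2e^{-cn}+C^n\varepsilon_1^{c_2n}\le Ce^{-cn}.$$
Since $D(u)\ge s_{\min}(Z,V)^2$ and $k\le n$, both claims follow for $\varepsilon\le\varepsilon_1$. For larger $\varepsilon$ they are trivial once $C\ge1/\varepsilon_1$. ∎

### A.5 Wishart Limit (Proof of Theorem 3)

*Step 1: the range $k\ge n^{0.9}$.* Use (6) with $V'=V$ and $\lambda=n^{0.79}$, and let $u\in V$ be a unit vector. By Theorem 2, $s_{\min}(Z,V)^2\ge cn^{0.8}$ with probability tending to one. Hence $u^TS^{-1}u=(1+o_{\mathbb P}(1))\,u^TGu$.

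The Efron–Stein inequality and (6) give
$$\mathrm{Var}(u^TGu)\le n\,\mathbb E(u^TG_1w_1)^4\le Cn\lambda^{-4}=o(k^{-2}),\qquad\mathrm{Var}(\mathrm{Tr}\,G_1)\le n\lambda^{-2}.$$
With (T2), this yields $\mathrm{Var}(b_1)\le\mathrm{Var}(w_1^TG_1w_1)\le Cn\lambda^{-2}$. Take expectations in $I=\lambda G+\sum_ib_iG_iw_iw_i^T$, and replace $b_i$ by its mean using Cauchy–Schwarz. Since $\mathbb Eu^T(G_1-G)u=O(\lambda^{-2})$, we obtain
$$\big(\lambda+n-d+\lambda\,\mathbb E\mathrm{Tr}\,G\big)\,\mathbb Eu^TGu=1+O(n^{3/2}\lambda^{-2})=1+o(1),$$
uniformly in $u$. It follows first that $\mathbb Eu^TGu\le2/k$, and then that $\lambda\mathbb E\mathrm{Tr}\,G\le2\lambda n/k=o(k)$. Thus $k\,u^TS^{-1}u\to1$ in probability. Polarization gives (b) in this range.

*Step 2: comparison with a smaller problem.* Suppose that $m\to\infty$ and $l^{1.1}\le m\le n$. Choose $J$ uniformly among the $m$-element subsets, independently of $Z$. We claim that
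$$\text{if }D'/k\text{ is tight, then }\ (D(U)-D')/k\xrightarrow{\mathbb P}0.\tag{12}$$

Put $\Gamma=(n/m)N_J^TN_J$ and $x=\sqrt{m/l}\ge m^{1/22}$. By Lemma 3,
$$\mathbb E\sum_i\ell_i\mathbf 1\{\ell_i>xl/n\}\le Clx^{-23}\to0.$$
Apply (T4), given $Z$, to the outer products of the rows of $N$, replacing those with $\ell_i>xl/n$ by zero. Since $le^{-c\eta^2x}\to0$ for each fixed $\eta$, we get $\lambda_{\min}(\Gamma)\ge1-o_{\mathbb P}(1)$.

Let the columns of $Q$ be an orthonormal basis of the range of $\xi$. The $r\times r$ matrix $Q^T\Gamma Q$ is positive semidefinite, has expected trace $r$, and has least eigenvalue at least $1-o_{\mathbb P}(1)$. It therefore tends to $I_r$ in probability. So does $Q^T\Gamma^{-1}Q$, because
$$(Q^T\Gamma Q)^{-1}\preceq Q^T\Gamma^{-1}Q\preceq\lambda_{\min}(\Gamma)^{-1}I_r.$$
Lemma 1 now gives
$$(1-o_{\mathbb P}(1))\,D(U)\preceq\frac mnF^{-1/2}D'F^{-1/2}\preceq(1+o_{\mathbb P}(1))\,D(U).$$
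Lemma 2 and polarization give $(d/h)F\to I_r$ in probability. Since $md/(nh)\to1$, (12) follows.

*Step 3: the range $k\to\infty$, $k<n^{0.9}$.* Take $m=\lfloor k^{10/9}\rfloor$. Then $k\ge m^{0.9}$. Step 1 is uniform in the subspace and the directions, so it applies to the smaller problem conditionally on $H$. Thus $D'/k\to I_r$ in probability, and (12) completes (b).

*Step 4: fixed $k$.* First fix $m\ge l$. Lemma 2, applied to the vectors $P_Ve_j/\sqrt{\gamma_j}$, gives
$$\mathbb E\sum_j\|P_He_j\|^4\le C(h/d)^2\sum_j\gamma_j^2\le Ch^2/d\to0.$$
Extend the columns of $P_HUF^{-1/2}$ to an orthonormal basis of $H$. By Lyapunov's central limit theorem, applied conditionally on $H$, the matrix of $Z_J$ in this basis converges in law to a standard Gaussian $m\times h$ matrix. Hence $D'\xrightarrow{d}\mathcal W_r(k+r-1)$ for each fixed $m$. A diagonal argument gives the same limit along some slowly growing $m=m_n\to\infty$. Now (12) proves (a). ∎

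### A.6 Smallest Singular Value (Proof of Corollary 2)

Work on the event that $S$ is invertible, whose probability tends to one, and put $M=S^{-1}/d$. Let $W$ have $r$ independent standard Gaussian columns in $V$, independent of $Z$, and set $Y_r=W^TMW/r$. Since $W^TW/d\to I_r$ in probability, Theorem 3(a) shows that $Y_r$ has a limit law depending only on $(k,r)$.

In particular, $Y_1$ is tight. The Paley–Zygmund inequality gives $\mathbb P(Y_1\ge\mathrm{Tr}M/2\mid Z)\ge1/12$, so $\mathrm{Tr}M$ is tight. The nonzero eigenvalues of $Y_r$ are those of $M^{1/2}(WW^T/r)M^{1/2}$, and
$$\mathbb E\big[\|M^{1/2}(WW^T/r-I_V)M^{1/2}\|_F^2\mid Z\big]\le2(\mathrm{Tr}M)^2/r.$$
Thus $\|Y_r\|-\|M\|\to0$ in probability as $n\to\infty$ and then $r\to\infty$. It follows that $\|M\|=1/(d\,s_{\min}(Z,V)^2)$ has a limit law depending only on $k$, and $d/n\to1$. For $k=1$, the Gaussian case is the stated formula (Edelman, 1988). ∎

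### A.7 Limits of the Risk Formula (Proof of Proposition 1)

*(a)* The argument following (5) applies unchanged, and $\mathbb E[1/\chi_k^2]=\infty$ for $k\le2$.

*(b)* Suppose $v\in V$ is a fixed unit vector. The parameters $\beta_0\pm\sigma R\Sigma^{-1/2}v$ give identical data on the event $Zv=0$. Hence
$$\mathfrak M(R)\ge\sigma^2R^2\|\Sigma^{-1/2}v\|^2\,\mathbb P(Zv=0).$$
If $d\ge2$, choose $v$ orthogonal to one possible value of a row. Then $\mathbb P(Zv=0)>0$, and we let $R\to\infty$. In the stated example, one of $e_1$ and $(e_1-e_2)/\sqrt2$ has $\mathbb P(Zv=0)=\kappa^n$.

*(c)* The lower bound (5) needs no upper condition on $R$. By (4), it suffices to prove $\mathbb P(\mathcal E^c)\le(\kappa+o(1))^n$. Enlarging $V$, and appending columns to $Z$ if needed, we may assume $d=\lfloor(1-\vartheta)n\rfloor$ for a fixed $\vartheta\in(0,1)$. Constants may now depend on the entry law.

We first show that, for all small $\tau>0$ and all unit vectors $v$,
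$$\mathbb P(|\langle z,v\rangle|\le\tau)\le\kappa+C\sqrt\tau.\tag{13}$$
Let $\Delta$ be the least gap in the set consisting of $0$ and the support of the entries. Order the coordinates so that $|v_1|\ge|v_2|\ge\cdots$, and put $\rho^2=1-v_1^2$. There are three cases.

- If $|v_2|>2\tau/\Delta$, condition on all but the first two entries of $z$. Each value of one of these two is compatible with at most one value of the other. By Cauchy–Schwarz, the probability is at most $\mathbb P(Z_{11}=Z_{21})$.
- If $|v_2|\le2\tau/\Delta$ and $\rho\ge\sqrt\tau$, condition on the first entry. The Berry–Esseen theorem gives the bound $C\sqrt\tau$.
- If $\rho<\sqrt\tau$, Chebyshev's inequality gives the bound $\mathbb P(Z_{11}=0)+C\tau$.

This proves (13). By the exponential Markov inequality, for any $x>0$,
$$\mathbb P(\|Zv\|\le2\varepsilon_1\sqrt n)\le\big[e^{4x\varepsilon_1^2}(\kappa+C\sqrt\tau+e^{-x\tau^2})\big]^n.$$
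Fix $\eta'>0$, and choose $\tau$, $x$ and $\varepsilon_1$ in turn so that this is at most $(\kappa+\eta')^n$. By (T1), choose a constant $t$ with $\mathbb P(\|Z\|_V>t\sqrt n)\le\kappa^n$.

By (7) and Sudakov's inequality, $\mathcal C$ contains an $(\varepsilon_1/t)$-net of size at most $\exp(C\sqrt\delta\,d\,t^2/\varepsilon_1^2)$. Decrease $\delta$ until this is at most $e^{\eta'n}$. Lemma 5 and (9) remain valid, with constants depending on $\delta$. So for fixed $\varepsilon<\varepsilon_1$ and large $n$,
$$\mathbb P\big(s_{\min}(Z,V)\le\varepsilon\sqrt n\big)\le\kappa^n+e^{\eta'n}(\kappa+\eta')^n+C_\delta^n\varepsilon^{\vartheta n}.$$
Choose $\varepsilon$ so that the last term is at most $\kappa^n$. Since $\eta'$ was arbitrary, the claim follows. ∎

### A.8 Student Limit (Proof of Proposition 2)

By Theorem 2, $S$ is invertible with probability tending to one. Put
$$u=P_V\Sigma^{-1/2}x/\sqrt{x^T\Omega x},\qquad\omega=\sqrt{D(u)}\,ZS^{-1}u.$$
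Both are unit vectors. By (1), the statistic equals $\sqrt{k/D(u)}\;\omega^T\boldsymbol\epsilon/\sigma$. We show that $\max_i|\omega_i|\to0$ in probability.

Suppose $k<n^{0.9}$. The vector $\omega$ is orthogonal to $Z(V\cap u^\perp)$, so $\omega_i^2\le\ell_i$. Lemma 3 gives $\mathbb E\sum_i\ell_i^{11}\le Cn(k/n)^{11}\to0$.

Suppose instead $k\ge n^{0.9}$, and let $S_i$ omit row $i$. Theorem 2 and a union bound give $\max_i\|S_i^{-1}\|\le Cn^{-0.8}$ with probability tending to one. By Sherman–Morrison, $|z_i^TS^{-1}u|\le|z_i^TS_i^{-1}u|$. Sub-Gaussian tails and $D(u)\le\|Zu\|^2=O_{\mathbb P}(n)$ then give $\max_i|\omega_i|=O_{\mathbb P}(n^{-0.3}\sqrt{\log n})$.

In both cases, Lindeberg's theorem shows that the conditional law of $\omega^T\boldsymbol\epsilon/\sigma$ given $Z$ tends to $\mathcal N(0,1)$ in probability. By Theorem 3, the statistic converges in law to $\mathsf t_k$ when $k$ is fixed, and to $\mathcal N(0,1)$ when $k\to\infty$. Both limits have continuous distribution functions, so the convergence is uniform in $t$. ∎
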